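\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\err}{\mathit{err}_n}
\newcommand{\bias}{\mathit{bias}_n}

\title{A Short Deterministic Proof of the Error Bound for Mixed-SLIM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mixed-SLIM is a spectral method of Qing and Wang for estimating mixed
memberships in a network. We derive its error rate in about a page of linear
algebra. The bound has explicit constants, holds for every realization of the
network, and needs no sparsity assumption. The original theorem needs two
repairs. Its $K$-medians assumption cannot be satisfied until the candidate
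centers are restricted to a bounded set. After that restriction, a
counterexample shows that the conclusion needs a bias term. This term vanishes
when the population version of the method returns the true memberships.
\end{abstract}

\section{Introduction}

A person in a social network, or a protein in a biological one, often takes
part in several groups. Mixed membership community detection describes each
node by a vector of weights on the groups, and tries to recover these vectors
from the observed edges.

The usual models descend from the stochastic blockmodel \cite{SBM}. Unequal
degrees were added in \cite{DCSBM} and mixed memberships in \cite{MMSB}, and the
degree-corrected mixed membership (DCMM) model \cite{JKL} has both. The OCCAM
method of Zhang, Levina and Zhu \cite{OCCAM} runs $K$-medians on a normalized
spectral embedding and expresses each node in the basis of the centers. Qing and
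Wang \cite{QW} applied this scheme to the symmetrized Laplacian inverse matrix
(SLIM) of \cite{SLIM}. Their main theorem asserts that, with probability tending
to one,
\begin{equation}\label{QWbound}
\frac{\|\hat\Pi-\Pi\|_F}{\sqrt n}
=O\Big(\frac{K^{1.5}\,\err}{m\,|\lambda_K-\lambda_{K+1}|\,m_V\,m_Y\sqrt n}\Big),
\end{equation}
in the notation of Section \ref{theory}. It comes after a concentration lemma, a
probabilistic consistency lemma for $K$-medians in the framework of
\cite{OCCAM}, and a perturbation lemma for the projection onto the centers.
Their companion paper \cite{ISC} has the same structure. We know of no other
proof. Our comparison is with these chains of lemmas, since we have not seen the
supplement of \cite{QW}.

This paper shows that no probability is needed. The right side of
\eqref{QWbound} already contains the realized noise $\err$, so it suffices to
compare two finite point sets. The projection step reduces to one linear
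identity, and no inverse Gram matrix has to be perturbed. The only outside tools
are the singular value decomposition and Weyl's inequality. The result holds
with probability one, drops the sparsity assumption, and improves $m_Vm_Y$ to
$\sqrt{m_V}$.

Our statement differs from the printed one, for the following reason. Taken
literally, the hypotheses of \cite{QW} are never met when $K\ge2$
(Remark \ref{literal}). Once they are made satisfiable, \eqref{QWbound} is false
in general (Proposition \ref{example}), because they do not force the population
version of the method to return $\Pi$. We therefore prove the bound with an
explicit bias term. When the bias is zero we obtain \eqref{QWbound} for every
fixed $K$. We also obtain it uniformly in $K$ if the communities have size
$O(n/K)$, or if memberships are normalized in $l_2$ as in the analyses of
\cite{OCCAM,ISC}. With $l_1$ normalization, growing $K$ and unbalanced
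communities, we may lose a factor of up to $\sqrt K$.

The ingredients are classical. Lemma \ref{boundX} is the Davis--Kahan argument
\cite{DK} with a population gap as in \cite{YWS}, followed by row normalization
as in \cite{QR}. Lemma \ref{boundV} is the usual comparison of two minimizers,
combined with the growth condition introduced in \cite{OCCAM}. The normalization
inequality \eqref{normalize} is also standard.

\section{Degree-corrected mixed membership model}

For a matrix $Q$, write $Q_i$ for its $i$-th row, $Q'$ for its transpose,
$\|Q\|$ for its spectral norm and $\|Q\|_F$ for its Frobenius norm. For a vector
$w$, write $\|w\|_p$ for its $l_p$-norm, $\|w\|=\|w\|_2$, and $w^+$ for its
entrywise positive part.

A \emph{membership matrix} is an $n\times K$ matrix $\Pi$ whose rows $\pi_i$ are
probability vectors. Let $\Theta=\mathrm{diag}(\theta)$ with $\theta$ positive,
and let $P$ be a symmetric, nonsingular, irreducible $K\times K$ matrix with
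entries in $[0,1]$. Put
\[
\Omega=\Theta\Pi P\Pi'\Theta .
\]
Under $DCMM(n,P,\Theta,\Pi)$, the adjacency matrix $A$ is symmetric with zero
diagonal, and its entries $A(i,j)$, $i<j$, are independent Bernoulli variables
with means $\Omega(i,j)$. The task is to recover $\Pi$ from $A$ and $K$, up to
the order of its columns.

\section{Methodology}

We recall the regularized algorithm Mixed-$\mathrm{SLIM}_\tau$ of \cite{QW},
with parameters $\alpha\in(0,1)$ and $\tau\ge0$.
\begin{enumerate}
\item Divide each row of $A+\tau I$ by its sum to get $\hat T$, and put
$\hat W=(I-\alpha\hat T)^{-1}$. Let $\hat M$ be $(\hat W+\hat W')/2$ with its
diagonal set to zero.
\item Let the columns of $\hat X$ be orthonormal eigenvectors of $\hat M$ for its
$K$ eigenvalues of largest magnitude. Put $\hat X^*_i=\hat X_i/\|\hat X_i\|$.
\item Let $\hat V$ minimize $\mathcal L_n(\hat X^*,U)$ over $K\times K$ matrices
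$U$, where
\[
\mathcal L_n(Q,U)=\frac1n\sum_{i=1}^n d(Q_i,U),\qquad d(x,U)=\min_k\|x-U_k\|.
\]
\item Put $\hat Y=\hat X^*\hat V'(\hat V\hat V')^{-1}=\hat X^*\hat V^{-1}$.
Return the matrix $\hat\Pi$ with rows
$\hat\pi_i=\hat Y_i^+/\|\hat Y_i^+\|_1$.
\end{enumerate}
If $\hat V$ is singular or $\hat Y_i^+=0$, we allow $\hat\pi_i$ to be any
probability vector. This covers the sign-reversal rule of \cite{QW}.

\begin{remark}\label{ball}
Every optimal center lies in the unit ball. Suppose one lies outside. If it is
nearest to some row, projecting it onto the ball lowers the loss. Otherwise,
moving it onto a row that is not yet a center lowers the loss. Such a row exists
because $\hat X^*$ has rank $K$.
\end{remark}

\section{Theoretical results}\label{theory}

Let $T,W,M,X,X^*,V,Y$ be the matrices obtained when the algorithm is given
$\Omega$ in place of $A$. We omit the subscript $\tau$ used in \cite{QW}. Let
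$\lambda_1\ge\lambda_2\ge\cdots$ be the magnitudes of the eigenvalues of $M$,
and set
\[
\err=\|\hat M-M\|,\qquad \delta=\lambda_K-\lambda_{K+1},\qquad
m=\min_i\min\{\|\hat X_i\|,\|X_i\|\},\qquad
\varepsilon=\frac{\sqrt{8K}\,\err}{m\delta\sqrt n}.
\]
We take $m,\delta>0$, since otherwise \eqref{QWbound} says nothing. All proofs
are in the Supplementary information. The first lemma compares the two
embeddings.

\begin{lemma}\label{boundX}
There is an orthogonal matrix $O$ such that $E=\hat X^*O-X^*$ satisfies
$\|E\|_F\le\varepsilon\sqrt n$.
\end{lemma}

To compare the centers, let $D_H(U,V)$ be the minimum of $\|U-V\|_F$ over all
orderings of the rows of $U$. We use Assumption 2 of \cite{QW} on the unit ball
only.

\begin{assumption}\label{growth}
There is a constant $\kappa>0$ such that, for all $U$ with rows in the unit ball,
\[
\kappa K^{-1}D_H(U,V)\le\mathcal L_n(X^*,U)-\mathcal L_n(X^*,V).
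\]
\end{assumption}

\begin{remark}\label{literal}
In \cite{QW} the loss is written $\int d(x,U)\,d\mathcal F(x)$, where
$\mathcal F$ is the distribution of a row of $X^*$. Under
$DCMM(n,P,\Theta,\Pi)$ the matrix $X^*$ is not random, so $\mathcal F$ is the
empirical distribution of its rows and this loss is $\mathcal L_n(X^*,U)$.
Remark \ref{iid} covers the reading in which the rows are sampled. The
inequality is required in \cite{QW} for \emph{all} $U$, which is impossible for
$K\ge2$: with $U_1=0$ and $\|U_2\|\to\infty$, the loss stays at most $1$ while
$D_H(U,V)\to\infty$. The literal theorem is thus vacuous for $K\ge2$ and trivial
for $K=1$. Assumption \ref{growth} can be satisfied, as Section \ref{examples}
shows.
\end{remark}

\begin{lemma}\label{boundV}
Under Assumption \ref{growth}, the rows of $\hat V$ can be ordered so that
$\Delta=\hat VO-V$ satisfies $\|\Delta\|_F\le2K\varepsilon/\kappa$.
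\end{lemma}

The projection step uses Assumption 3 of \cite{QW}, unchanged.

\begin{assumption}\label{cond}
$\lambda_{\min}(VV')\ge m_V$ for a constant $m_V>0$.
\end{assumption}

\begin{lemma}\label{boundY}
Under Assumption \ref{cond}, if $\|\Delta\|_F\le\sqrt{m_V}/2$, then $\hat V$ is
invertible and, for every $i$,
\[
\|\hat Y_i-Y_i\|\le\frac{2}{\sqrt{m_V}}\big(\|E_i\|+\|Y_i\Delta\|\big).
\]
\end{lemma}

It remains to connect $Y$ with $\Pi$. Let $\Pi_0$ have rows $Y_i/\|Y_i\|_1$,
with the rows of $V$ ordered so that $\Pi_0$ is as close as possible to $\Pi$.
Set
\[
\bias=\frac{\|\Pi_0-\Pi\|_F}{\sqrt n},\qquad
\beta=\frac Kn\max_k\sum_{i=1}^n|\Pi_0(i,k)|\in[1,K],\qquad
m_Y=\min_i\|Y_i\|.
\]
Passing directly from $\hat Y-Y$ to $\hat\Pi-\Pi$, as \cite{QW} does,
presupposes that $\bias=0$. In that case $\beta$ is the size of the largest
community divided by the average size.

\begin{theorem}\label{main}
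Under $DCMM(n,P,\Theta,\Pi)$, let Assumptions \ref{growth} and \ref{cond} hold.
Then $\sqrt{m_V}\ge m_Vm_Y$, and for every realization of $A$, after a
permutation of the columns of $\hat\Pi$,
\begin{equation}\label{mainbound}
\frac{\|\hat\Pi-\Pi\|_F}{\sqrt n}\le
12\Big(1+\frac{2\sqrt\beta}{\kappa}\Big)
\frac{K^{1.5}\,\err}{m\,|\lambda_K-\lambda_{K+1}|\sqrt{m_V}\sqrt n}
+2\sqrt K\,\bias .
\end{equation}
If the rows of $\hat\Pi$, $\Pi$ and $\Pi_0$ are instead scaled to unit
$l_2$-norm, the same bound holds with $\beta$ replaced by $1$ and the last term
replaced by $2\,\bias$.
\end{theorem}

In particular, if $\bias=0$, then \eqref{QWbound} holds with probability one
whenever $\beta$ is bounded, which includes every fixed $K$. Under $l_2$
normalization no condition on $\beta$ or $K$ is needed. Assumption 1 of
\cite{QW}, namely $\theta_{\max}\|\theta\|_1\ge\log n$, is never used.

\begin{remark}\label{converse}
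The proof uses nothing about $\Pi$ except that it is a membership matrix. If
$Y\ge0$, we may therefore put $\Pi_0$ in its place. By the triangle inequality,
the error under the best column permutation then differs from $\bias$ by at most
the first term of \eqref{mainbound}. So for $Y\ge0$ and bounded $\beta$,
\eqref{QWbound} holds \emph{if and only if} $\bias$ satisfies the same bound.
\end{remark}

\begin{remark}
The text of \cite{QW} ranks eigenvalues by magnitude but does not define
$\lambda_k$. If signed eigenvalues are meant, their gap equals $\delta$ when the
two signs agree, and is at most $3\delta$ when the smaller magnitude is at most
half the larger. We make no claim about the signed gap in the remaining case.
\end{remark}

\begin{remark}\label{iid}
Suppose instead that the rows of $X^*$ are i.i.d.\ from a distribution
$\mathcal F$, that $V$ is the minimizer of $\int d(x,U)\,d\mathcal F(x)$ as
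assumed in \cite{QW}, and that this loss satisfies the growth condition on the
unit ball. For fixed $K$, Assumption \ref{growth} then holds with $\kappa/2$
with probability tending to one, so Theorem \ref{main} covers this reading too.
\end{remark}

\section{Examples}\label{examples}

This section is not needed for Theorem \ref{main}. It shows that zero bias can
occur with mixed nodes present, and that the bias term cannot be deleted.

Take $K=2$ and $n$ a multiple of $25$. Fix any $\alpha\in(0,1)$ and let
$0\le\tau\le n$. Split the nodes into groups $G_1,G_2,G_0$ of sizes
$p_1n$, $p_2n$ and $n/25$. Let $z_i$ equal $a_1$, $-a_2$ and $0$ on these
groups, and put $\Omega(i,j)=(1+z_iz_j)/4$. We use two choices of
$(p_1,p_2,a_1,a_2)$:
\[
\text{Example 1(a): }\big(\tfrac{12}{25},\tfrac{12}{25},\tfrac12,\tfrac12\big),
\qquad
\text{Example 1(b): }\big(\tfrac{8}{25},\tfrac{16}{25},1,\tfrac12\big).
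\]
Both are DCMM models. To see this, let $u_1,u_2$ be the unit vectors along
$(1,a_1)$ and $(1,-a_2)$, put $P(k,l)=\langle u_k,u_l\rangle$, and define
$\theta(i)$ and $\pi_i$ by
\[
\tfrac12(1,z_i)=\theta(i)\big(\pi_i(1)u_1+\pi_i(2)u_2\big).
\]
Then $P$ has unit diagonal and the nodes of $G_1$ and $G_2$ are pure, so the
identifiability conditions of \cite{JKL} hold. Since $\theta(i)\ge1/2$,
Assumption 1 of \cite{QW} holds as well.

\begin{proposition}\label{example}
In both examples, for large $n$, Assumptions \ref{growth} and \ref{cond} hold
with $\kappa=1/20$ and $m_V=1/2$. With probability tending to one, the right
side of \eqref{QWbound} is $O(\sqrt{\log n/n})$. In Example 1(a), $\bias=0$ for
large $n$. In Example 1(b), the error $\|\hat\Pi-\Pi\|_F/\sqrt n$ under the best
column permutation converges in probability to a positive constant, so
\eqref{QWbound} fails.
\end{proposition}

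\section{Discussion}

The rate of Qing and Wang expresses a deterministic stability property of
Mixed-SLIM. The proof applies to any two symmetric matrices $\hat M$ and $M$, so
it also covers the truncated-series variants in \cite{QW}, each compared with
its own population version. The model is needed only to evaluate the quantities
in the bound. The bias in Example 1(b) arises because row normalization rescales
the two pure directions by different factors. The methods of \cite{JKL,MSC}
contain a step that undoes such a rescaling, and a similar step for Mixed-SLIM
would be worth studying. We leave open whether $\sqrt\beta$ can be removed from
\eqref{mainbound}.

\section*{Supplementary information}

\subsection*{S.1\quad Proof of the main theorem}

\begin{proof}[Proof of Lemma \ref{boundX}]
Write $\hat M\hat X=\hat X\hat\Lambda$ with $\hat\Lambda$ diagonal, and put
$Z=(I-XX')\hat X$. Since $XX'$ commutes with $M$,
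\[
Z\hat\Lambda=MZ+(I-XX')(\hat M-M)\hat X .
\]
By Weyl's inequality for singular values, the diagonal entries of $\hat\Lambda$
have magnitude at least $\lambda_K-\err$. The columns of $Z$ are orthogonal to
those of $X$, so $\|MZ\|\le\lambda_{K+1}\|Z\|$. Hence
$(\lambda_K-\err)\|Z\|\le\lambda_{K+1}\|Z\|+\err$. As $\|Z\|\le1$, this gives
$\|Z\|\le2\,\err/\delta$.

Take a singular value decomposition $\hat X'X=O_1\mathrm{diag}(c_k)O_2'$, where
$0\le c_k\le1$, and put $O=O_1O_2'$. Then
\begin{equation}\label{dk}
\|\hat XO-X\|_F^2=2\sum_k(1-c_k)\le2\sum_k(1-c_k^2)=2\|Z\|_F^2
\le 8K(\err/\delta)^2 .
\end{equation}
Vectors $x,y$ of length at least $m$ satisfy
\[
\|x-y\|^2=(\|x\|-\|y\|)^2+\|x\|\|y\|\,\Big\|\frac{x}{\|x\|}-\frac{y}{\|y\|}\Big\|^2
\ge m^2\Big\|\frac{x}{\|x\|}-\frac{y}{\|y\|}\Big\|^2 .
\]
Applying this to each row gives
$\|E\|_F\le\|\hat XO-X\|_F/m\le\varepsilon\sqrt n$.
\end{proof}

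\begin{proof}[Proof of Lemma \ref{boundV}]
The function $d(\cdot,U)$ is $1$-Lipschitz, so for every $U$,
\[
|\mathcal L_n(\hat X^*O,U)-\mathcal L_n(X^*,U)|\le\frac1n\sum_i\|E_i\|\le\varepsilon .
\]
The matrix $\hat VO$ minimizes $\mathcal L_n(\hat X^*O,\cdot)$, and its rows lie
in the unit ball by Remark \ref{ball}. Therefore
$\kappa K^{-1}D_H(\hat VO,V)\le\mathcal L_n(X^*,\hat VO)-\mathcal L_n(X^*,V)\le2\varepsilon$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{boundY}]
Every row vector $y$ satisfies
$\|y\hat VO\|\ge\|yV\|-\|y\Delta\|\ge\frac12\sqrt{m_V}\,\|y\|$, so $\hat V$ is
invertible. Take $y=\hat Y_i-Y_i$ and use
\[
(\hat Y_i-Y_i)\hat VO=\hat X_i^*O-Y_i(V+\Delta)=E_i-Y_i\Delta .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The vector $Y_iV=X_i^*$ has length one, and the rows of $V$ lie in the unit
ball. Thus
\begin{equation}\label{rows}
\sqrt{m_V}\,\|Y_i\|\le1\le\|Y_i\|_1\le\sqrt K\,\|Y_i\| .
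\end{equation}
The first inequality gives $\sqrt{m_V}\ge m_Vm_Y$. Order the rows of $\hat V$ as
in Lemma \ref{boundV}, which only permutes the columns of $\hat\Pi$. Since
$4\sqrt8<12$, it suffices by that lemma to show
\begin{equation}\label{goal}
\frac{\|\hat\Pi-\Pi\|_F}{\sqrt n}\le
\frac{4}{\sqrt{m_V}}\big(\sqrt K\,\varepsilon+\sqrt\beta\,\|\Delta\|_F\big)+2\sqrt K\,\bias .
\end{equation}
The left side is at most $2$, so we may assume $\|\Delta\|_F\le\sqrt{m_V}/2$.

Let $p\in\{1,2\}$. Suppose $\pi$ and $\hat\pi$ are nonnegative $l_p$-unit
vectors, and $w^+$ is a nonnegative multiple of $\hat\pi$, possibly zero. Then
$\|\hat\pi-w^+\|_p=|1-\|w^+\|_p|\le\|\pi-w^+\|_p\le\|\pi-w\|_p$, and so
\begin{equation}\label{normalize}
\|\hat\pi-\pi\|_p\le2\|w-\pi\|_p .
\end{equation}

Let $R$ have rows $\hat Y_i/\|Y_i\|_1$. Applying \eqref{normalize} with $p=1$
and $w=R_i$ gives
\[
\|\hat\Pi-\Pi\|_F\le2\sqrt K\,\|R-\Pi\|_F
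\le2\sqrt K\big(\|R-\Pi_0\|_F+\sqrt n\,\bias\big).
\]
By Lemma \ref{boundY} and \eqref{rows},
$\|R-\Pi_0\|_F\le2(\|E\|_F+\|\Pi_0\Delta\|_F)/\sqrt{m_V}$. The rows of $\Pi_0$
have unit $l_1$-norm, so convexity gives
\[
\|\Pi_0\Delta\|_F^2\le\sum_{i,k}|\Pi_0(i,k)|\,\|\Delta_k\|^2
\le\frac{\beta n}{K}\|\Delta\|_F^2 .
\]
Together with Lemma \ref{boundX}, these three bounds prove \eqref{goal}.

For $l_2$ normalization, let $R_i=\hat Y_i/\|Y_i\|$. Now \eqref{normalize} with
$p=2$ gives $\|\hat\Pi-\Pi\|_F\le2\|R-\Pi\|_F$, while Lemma \ref{boundY} and
\eqref{rows} give
$\|R_i-(\Pi_0)_i\|\le2(\sqrt K\|E_i\|+\|\Delta\|_F)/\sqrt{m_V}$. This yields
\eqref{goal} with $\beta=1$ and last term $2\,\bias$.
\end{proof}

\subsection*{S.2\quad Proofs of the complementary statements}

\begin{proof}[Proof of Remark \ref{iid}]
For $U$ with rows in the unit ball and $D_H(U,V)>0$, put
$g_U(x)=(d(x,U)-d(x,V))/D_H(U,V)$. Then $|g_U|\le1$ and
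$\int g_U\,d\mathcal F\ge\kappa/K$. Each set $\{g_U>t\}$ has the form
$\bigcap_k\bigcup_l\{x:\|x-U_k\|-\|x-V_l\|>t'\}$. After squaring twice, this is
a Boolean combination of $2K^2$ polynomial inequalities of degree at most two in
$x$. These sets therefore form a class whose VC dimension $v$ is bounded in
terms of $K$.

For such a class and any $\mathcal F$, the Vapnik--Chervonenkis inequality gives
$\mathbb E\sup_S|\mathcal F_n(S)-\mathcal F(S)|\le C\sqrt{v\log n/n}$, where
$\mathcal F_n$ is the empirical distribution and $C$ is absolute
\cite[Chapters 12--13]{DGL}. Integrating over $t\in[-1,1]$ shows that
$\sup_U|\int g_U\,d(\mathcal F_n-\mathcal F)|\to0$ in probability. Hence, with
probability tending to one, $\int g_U\,d\mathcal F_n\ge\kappa/(2K)$ for all $U$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{example}]
Throughout, $n$ is large and constants depend only on $\alpha$.

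\emph{The population embedding.} Put $s^2=\|z\|^2/n$, which is $6/25$ in (a) and
$12/25$ in (b). Since $\sum_iz_i=0$, the vectors $q=\mathbf 1/\sqrt n$ and
$h=z/(s\sqrt n)$ are orthonormal. With $N=n/4$, we have
$\Omega=N(qq'+s^2hh')$, and all its row sums equal $N$. Hence $W=f(0)I+M_0$,
where
\[
f(t)=\frac{N+\tau}{N+(1-\alpha)\tau-\alpha Nt},\qquad
M_0=(f(1)-f(0))\,qq'+(f(s^2)-f(0))\,hh' .
\]
On $[0,1]$ we have $0<f\le1/(1-\alpha)$ and $df/dt\ge\alpha/5$. So the two
nonzero eigenvalues of $M_0$ are bounded, and are bounded away from zero and
from each other. The matrix $M$ is $M_0$ with its diagonal removed, so
$\|M-M_0\|=O(1/n)$ and $\delta$ is bounded below. By \eqref{dk} for the pair
$M,M_0$, after an orthogonal change of coordinates,
\[
\sqrt n\,X_i=(1,z_i/s)+O(n^{-1/2})\quad\text{uniformly in }i .
\]
If $i\ne j$ lie in the same group, the difference of the $i$-th and $j$-th
coordinate vectors is an eigenvector of $M$ with eigenvalue $O(1/n)$. It is
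orthogonal to the columns of $X$, so $X_i=X_j$. Thus $X^*$ has three distinct
rows $x_1,x_2,x_0$, which converge to the unit vectors along $(s,a_1)$,
$(s,-a_2)$ and $(1,0)$. In both examples the limit of $\langle x_1,x_2\rangle$
lies in $(-0.03,0)$. In particular $\|x_1-x_2\|>1$.

\emph{The assumptions.} Let $V_0$ have rows $x_1,x_2$, and let $U$ have rows in
the unit ball. Put $t=\max_{k=1,2}d(x_k,U)$ and
$\ell=\mathcal L_n(X^*,U)-\mathcal L_n(X^*,V_0)$. If $t<1/2$, then $x_1$ and
$x_2$ have different nearest rows of $U$. So $D_H(U,V_0)\le\sqrt2\,t$ and
$d(x_0,U)\ge d(x_0,V_0)-t$, which gives $\ell\ge(8t-t)/25$. If $t\ge1/2$, then
$\ell\ge(4-2)/25$, while $D_H(U,V_0)\le2\sqrt2$. In both cases
$\ell\ge D_H(U,V_0)/40$. By Remark \ref{ball}, $V=V_0$ up to row order, and
Assumption \ref{growth} holds with $\kappa=1/20$. Also
$\lambda_{\min}(VV')=1-|\langle x_1,x_2\rangle|\ge1/2$.

\emph{The bias.} For $t>0$, the vector $(1,0)$ is a positive combination of the
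unit vectors along $(t,a_1)$ and $(t,-a_2)$, with coefficients in the ratio
\[
r(t)=\frac{a_2\sqrt{t^2+a_1^2}}{a_1\sqrt{t^2+a_2^2}} .
\]
Hence $Y\ge0$, and $\Pi_0$ agrees with $\Pi$ on $G_1\cup G_2$. On $G_0$ the
ratio of the two weights is $r(1)$ for $\Pi$, and tends to $r(s)$ for $\Pi_0$.
In (a), exchanging $G_1$ and $G_2$ preserves $M$ and hence $XX'$. So
$\langle x_0,x_1\rangle=\langle x_0,x_2\rangle$, the ratio for $\Pi_0$ is exactly
$1=r(1)$, and $\bias=0$. In (b), $r(1)=\sqrt{2/5}$ and $r(s)=\sqrt{37/73}$
differ, so $\bias$ has a positive limit.

\emph{The noise.} All entries of $\Omega$ lie in $[1/8,1/2]$. By Hoeffding's
inequality and a union bound, with probability tending to one, every degree is
$N+O(\sqrt{n\log n})$ and every two nodes have at least $n/100$ common
neighbors. A symmetric matrix with independent $[0,1]$-valued entries above a
zero diagonal is within $O(\sqrt{n\log n})$ of its mean in spectral norm with
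probability tending to one, by the matrix Bernstein inequality \cite{Tropp}. So
we may also assume $\|A-\Omega\|=O(\sqrt{n\log n})$.

On these events $\|\hat T-T\|=O(\sqrt{\log n/n})$. Since $\|T\|=1$ and
$\alpha<1$, the Neumann series gives the same order for $\|\hat W-W\|$.
Symmetrizing and removing the diagonal at most doubles a spectral norm, so
$\err=O(\sqrt{\log n/n})$.

It remains to bound $m$. Entrywise, $\hat W\ge\alpha^2\hat T^2$. Counting common
neighbors therefore gives $\hat M(i,j)\ge\alpha^2/(400n)$ for $i\ne j$. By the
Perron--Frobenius theorem, the leading unit eigenvector $\hat\eta$ of $\hat M$
can be taken positive. By \eqref{dk} with $K=1$ for the pair $\hat M,M_0$, we
have $\|\hat\eta-q\|\to0$, so $\sum_j\hat\eta(j)\ge\sqrt n/2$. Thus, for every
$i$,
\[
\|\hat M\|\,\hat\eta(i)=\sum_{j\ne i}\hat M(i,j)\hat\eta(j)
\ge\frac{\alpha^2}{400n}\Big(\frac{\sqrt n}2-1\Big).
\]
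As $\|\hat M\|=O(1)$, it follows that $m\sqrt n$ is bounded below. Also
$m_Y\ge1/\sqrt2$ by \eqref{rows}. So the right side of \eqref{QWbound} and the
first term of \eqref{mainbound} are both $O(\sqrt{\log n/n})$. By Remark
\ref{converse}, the error in (b) converges in probability to the positive limit
of $\bias$.
\end{proof}

\end{document}
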